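# Generative Flow Networks without Invariance: a Lifted Markov Chain Perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** Although a Generative Flow Network (GFlowNet) samples exactly from its target when its flow is an invariant measure, a learned flow is only approximately invariant, and the existing guarantees leave a bias that only further training can reduce. In this paper, we remove invariance from the hypotheses of the fundamental theorem of GFlowNets. We let the sampler reverse direction where the flow is unbalanced, and show that its terminating measure remains exactly proportional to the reward, on general state spaces with cycles. The price of the imbalance is a single number $\Lambda$, which we identify as the minimal energy of a flow in an electrical network whose states are negative resistors. The $n$-th output is within total variation $\Lambda/(\Lambda+n)$ of the target, and the errors of all the outputs sum to at most $\Lambda$, with an optimal constant. The theorem of Deleu and Bengio (2023) is a case where $\Lambda=0$, and the known residual bound for unbalanced flows is recovered at $n=1$.

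## 1 Introduction

Generative Flow Networks (GFlowNets; Bengio et al., 2021, 2023) sample from a distribution $\pi=R/Z$ with unknown normalization $Z$ by following a learned policy until it decides to stop. Their justification is a fundamental theorem: if the policy carries a flow that is conserved at every state, and that leaves the state space according to $R$, then the final state has law $\pi$. Deleu and Bengio (2023) proved this on general state spaces, by identifying the flow with the invariant measure of a Harris recurrent Markov chain.

Training does not deliver exact invariance. Later work replaced recurrence by finiteness of the flow (Brunswic et al., 2024), and bounded the sampling error by the total violation of invariance (Brunswic et al., 2025; Brunswic, 2026). This error is fixed once training ends, and it can be close to 1 on long trajectories even when every local violation is small.

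In this work, we prove a fundamental theorem that does not assume invariance. It concerns a *lifted* chain, which produces the usual samples when the flow is balanced, and otherwise uses the backward policy to undo some of its moves. This mechanism comes from Markov chain Monte Carlo (MCMC; Gustafson, 1998; Diaconis et al., 2000), and Hayes and Sinclair (2010) applied lifting to approximate flows on trees. Our contribution is an exact variational formula for this non-reversible chain, on any state space, together with the sharp error bounds that follow from it.

## 2 Discrete Generative Flow Networks

We first present the result on a finite state space $\mathcal S$. Throughout the paper, $s_0\notin\mathcal S$ is the initial state, $\bar{\mathcal S}=\mathcal S\cup\{s_0\}$, and $\mathrm{TV}(\mu,\pi)=\sup_B|\mu(B)-\pi(B)|$.

### 2.1 Flows and detailed balance

The *forward sampler* starts at $s_0$. At a state $s$, it stops with probability $\varepsilon(s)$ and moves to $s'\in\mathcal S$ with probability $Q(s,s')$, where $\varepsilon(s_0)=0$. We write $P_F^\top$ for the law of the state where it stops. The model also provides a backward policy $P_B(s',\cdot)$, which is a distribution over $\bar{\mathcal S}$, and a positive state flow $F$. The value $z=F(s_0)$ is an estimate of $Z$.

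The only equation we impose is the *boundary condition*
$$R=\varepsilon F.\tag{1}$$
It can be built into the parametrization, by choosing $F\ge R$ and setting $\varepsilon=R/F$. The two policies define two edge flows, whose minimum we call the *conductance*:
$$f(s,s')=F(s)Q(s,s'),\qquad b(s,s')=F(s')P_B(s',s),\qquad c=\min(f,b).\tag{2}$$
The detailed balance condition of Bengio et al. (2023) is $f=b$. We do not assume it.

### 2.2 The lifted structure of GFlowNets

When $f\ne b$ the forward sampler is biased in general, so an exact statement requires a correction. We attach a direction to the state, and accept moves with probabilities $\alpha_+=c/f$ and $\alpha_-=c/b$.

**Definition 2.1 (Lifted chain).** The lifted chain on $\bar{\mathcal S}\times\{+,-\}$ starts at $(s_0,+)$ and moves as follows.

1. From $(s,+)$, take one step of the forward sampler. If it stops, *output* $s$ and go to $(s,-)$. If it proposes $s'$, go to $(s',+)$ with probability $\alpha_+(s,s')$, and to $(s,-)$ otherwise.
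2. From $(s',-)$ with $s'\neq s_0$, draw $s\sim P_B(s',\cdot)$. Go to $(s,-)$ with probability $\alpha_-(s,s')$, and to $(s',+)$ otherwise.
3. From $(s_0,-)$, go to $(s_0,+)$. This ends an *excursion*.

We denote by $\mu_n$ the law of the $n$-th output, counted across excursions. A transition only requires the ratio $b/f$ that appears in the detailed balance loss. If $f=b$, no move is rejected and $\mu_1=P_F^\top$.

**Energy.** A *unit flow to $\pi$* is a real function $\theta$ on the edges with $c>0$, whose inflow $\theta(s')=\sum_s\theta(s,s')$ exceeds its outflow by $\pi(s')$ at every $s'\in\mathcal S$. We define
$$\Lambda=Z\min_\theta\Bigg(\sum_{s,s'}\frac{\theta(s,s')^2}{c(s,s')}-\sum_{s'\in\mathcal S}\frac{\theta(s')^2}{F(s')}\Bigg).\tag{3}$$
The first sum is the energy in Thomson's principle for electrical networks (Lyons and Peres, 2016). The second places a resistance $-1/F(s')$ at each state. The difference is non-negative by Cauchy–Schwarz, since $\sum_sc(s,s')\le F(s')$. Under detailed balance it vanishes at $\theta=c/Z$, however long the trajectories are.

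> **Theorem 2.2.** Assume (1), and that every state with positive reward can be reached from $s_0$ along edges with $c>0$. Then an excursion outputs each state $x$ exactly $R(x)/z$ times on average, and
> $$\mathrm{TV}(\mu_n,\pi)\le\frac{\Lambda}{\Lambda+n},\qquad\sum_{n\ge1}\mathrm{TV}(\mu_n,\pi)\le\Lambda.$$

We deduce this from the general theorem in Appendix C.3.

## 3 Generative Flow Networks over General State Spaces

### 3.1 Existing forms of the fundamental theorem

Let $(\mathcal S,\Sigma)$ be a measurable space, $\varepsilon:\mathcal S\to[0,1]$ a measurable function, and $Q$ a kernel with $Q(s,\mathcal S)=1-\varepsilon(s)$. Let $\nu=Q(s_0,\cdot)$ be the initial distribution. The flow $F$ is now a $\sigma$-finite measure on $\mathcal S$, extended by $F(\{s_0\})=z>0$. We read (1) as an equality of measures, with $0<Z=R(\mathcal S)<\infty$. The *inflow* is
$$G=z\nu+\int_{\mathcal S}F(ds)\,Q(s,\cdot).$$

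Lahlou et al. (2023) proved the fundamental theorem for trajectories of bounded length. Deleu and Bengio (2023, Theorem 3.6) showed that $P_F^\top=\pi$ whenever the kernel $P_F=Q+\varepsilon\otimes\nu$ is Harris recurrent and leaves $F$ invariant. Invariance means that $G=F$ for $z=Z$. Brunswic et al. (2024) obtained the same conclusion for finite flows with $G=F$, without assuming recurrence.

For unbalanced flows, Brunswic et al. (2025) proved that
$$F\text{ finite and }G\le F\quad\Longrightarrow\quad\mathrm{TV}(P_F^\top,\pi)\le\frac{(F-G)(\mathcal S)}{Z}.\tag{4}$$
They reduce other flows to this case by adding the excess inflow to the reward. Brunswic (2026) derives bounds in terms of training losses from (4), and Hu et al. (2026) also relate balance losses to the sampling error on graphs. To our knowledge, (4) is the strongest guarantee available on general state spaces with cycles.

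### 3.2 Recurrence and accessibility

Let $P_B$ be any Markov kernel from $\mathcal S$ to $\bar{\mathcal S}$. The edge flows (2) become $\sigma$-finite measures on $\bar{\mathcal S}\times\mathcal S$:
$$f=F(ds)Q(s,ds'),\qquad b=F(ds')P_B(s',ds),\qquad c=f\wedge b.$$
Definition 2.1 applies with fixed $[0,1]$-valued versions of $\alpha_+=dc/df$ and $\alpha_-=dc/db$. If the model has no backward policy, one can use the *reversal*, defined by $f=G(ds')P_B(s',ds)$. It exists when $\mathcal S$ is standard Borel and $G$ is $\sigma$-finite.

**Definition 3.1 (Recurrence and accessibility).** The lifted chain is *recurrent* if its first excursion ends almost surely. The reward is *accessible* if, for $\pi$-almost every $x$, the chain started at $(x,-)$ reaches $s_0$ with probability $\rho(x)>0$.

Recurrence is automatic when $F$ is finite. Accessibility cannot be dropped, because outputs almost surely avoid $\{\rho=0\}$. Both facts are part of Lemma A.1.

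**Definition 3.2 (Terminating measure).** We let $P^\top(B)$ be the expected number of outputs in $B$ during one excursion, and $N$ the total number of outputs in that excursion.

When no move is rejected, an excursion has at most one output and $P^\top=P_F^\top$.

### 3.3 The energy of a flow

A *test flow* is a finite signed measure $\theta\ll c$. Its inflow is $\theta_{\rm in}(B)=\theta(\bar{\mathcal S}\times B)$, and its *exit measure* is $\partial\theta(B)=\theta_{\rm in}(B)-\theta(B\times\mathcal S)$, for $B\in\Sigma$. Let $q(s')$ be the probability that the backward proposal from $s'$ is rejected.

**Definition 3.3 (Energy).** With $j=d\theta/dc$ and $u=d\theta_{\rm in}/dF$, we set
$$\mathcal E(\theta)=Z\int\big(j(s,s')-u(s')\big)^2\,dc+Z\int_{\mathcal S}qu^2\,dF,$$
$$\Lambda=\lim_{r\downarrow0}\ \inf\big\{\mathcal E(\theta):\ |\partial\theta-\pi|(\mathcal S)\le r\big\}\in[0,\infty].$$

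To interpret this, draw a backward proposal $s$ from $s'$. Let $J_{s'}$ equal $j(s,s')$ if it is accepted, and $0$ otherwise. The mean of $J_{s'}$ is $u(s')$, so
$$\mathcal E(\theta)=Z\int_{\mathcal S}\mathrm{Var}(J_{s'})\,F(ds').\tag{5}$$
When $j\in L^2(c)$, this equals $Z\big(\int j^2dc-\int u^2dF\big)$, as in (3).

### 3.4 The fundamental theorem without invariance

We can now state our main result. We write $\chi^2(\mu\,\|\,\pi)=\int(d\mu/d\pi-1)^2d\pi$.

> **Theorem 3.4.** Let $F$ be any $\sigma$-finite measure satisfying (1), and let $z>0$ and $P_B$ be arbitrary. Assume that the reward is accessible, and that $F$ is finite or, more generally, that the lifted chain is recurrent. Then:
>
> (i) The terminating measure is $P^\top=R/z$, and $\mathrm{TV}(\mu_n,\pi)\to0$.
>
> (ii) The number of outputs per excursion satisfies $\mathbb E[N(N-1)]=2\Lambda\,\mathbb E[N]$.
>
> (iii) If $\Lambda<\infty$, then $\mu_n\le(1+\Lambda)\pi$ for all $n\ge1$, and
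> $$\mathrm{TV}(\mu_n,\pi)\le\frac{\Lambda}{\Lambda+n},\qquad\sum_{n\ge1}\mathrm{TV}(\mu_n,\pi)\le\Lambda,\qquad\sum_{n\ge1}\chi^2(\mu_n\,\|\,\pi)\le\frac\Lambda2.$$
>
> (iv) The $n$-th output takes at most $2(n+\Lambda)(F(\mathcal S)+z)/Z$ transitions on average.

The proof, given in Appendix C, shows that the successive outputs form a reversible chain with non-negative spectrum, although the lifted chain is not reversible. The constants in both sums are optimal, and the bound $\Lambda/(\Lambda+n)$ is optimal up to a factor $e$ for every $n$ (Appendix B.1). By (ii), $\Lambda$ can be estimated by counting outputs, without knowing $Z$. Independent samples are obtained by restarting the chain.

To recover the theorem of Deleu and Bengio (2023) on a standard Borel space, take $z=Z$ and let $P_B$ be the reversal. Invariance gives $f=b$, so we may take $\alpha_\pm\equiv1$. Harris recurrence makes the forward sampler stop almost surely, so $N=1$. Lemma A.1(b) then forces $\rho=1$ $\pi$-almost everywhere, which gives both hypotheses of Theorem 3.4. Hence $P_F^\top=\pi$ by (i), and $\Lambda=0$ by (ii).

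The lifted chain also satisfies a residual bound at every output, in a pointwise form.

**Proposition 3.5.** *Let $F$ be a finite measure satisfying (1), and suppose that $D=(b-c)(\bar{\mathcal S}\times\mathcal S)<Z$. Then, whether or not the reward is accessible, $(1-D/Z)\,\mu_n\le\pi$ for all $n$. In particular, $\mathrm{TV}(\mu_n,\pi)\le D/Z$.*

The proof is in Appendix C.2. If $G\le F$ and $P_B$ is the reversal, then $f\le b$ and no forward move is rejected. In that case $\mu_1=P_F^\top$ and $D=(F-G)(\mathcal S)$, so (4) is the case $n=1$.

### 3.5 Construction of flows with low energy

Every test flow with exit measure $\pi$ gives an upper bound on $\Lambda$, and the backward policy provides a natural one. Draw $Y_0\sim\pi$, and follow $P_B$ without rejections until $Y_L=s_0$. The measure
$$F^\star(B)=Z\,\mathbb E\sum_{k<L}\mathbf 1_B(Y_k)$$
is the exact flow associated with $P_B$ (Morozov et al., 2025).

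**Proposition 3.6.** *Let $F$ be a finite measure satisfying (1). Assume that $\mathbb E[L]<\infty$ and $b\ll f$, and let $\delta=\log(db/df)$ be the detailed balance residual. Then the reward is accessible, $w=dF^\star/dF$ exists, and*
$$\Lambda\le\mathbb E[\Gamma],\qquad\text{where}\quad\Gamma=\sum_{k<L}w(Y_k)\big(e^{\delta(Y_{k+1},Y_k)}-1\big)_+.$$
*If moreover $\mathbb E[\Gamma\mid Y_0]\le\bar\Lambda$ almost surely for a constant $\bar\Lambda$, then $\mathrm{TV}(\mu_n,\pi)\le\big(\bar\Lambda/(1+\bar\Lambda)\big)^n$.*

The proof is in Appendix C.2. The residuals enter through a sum along the trajectory, on average, and only through their positive parts.

For example, suppose that $L\le H$, $w\le\kappa$, $e^\delta\le1+\eta$ and $F(\mathcal S)+z\le\kappa(H+1)Z$. Then we can take $\bar\Lambda=\kappa\eta H$, and an error $\xi\le1/2$ costs
$$O\big(\kappa H(1+\kappa\eta H)\log(1/\xi)\big)\tag{6}$$
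transitions on average. Appendix B.2 gives an instance with $\kappa=2$ where selecting among independent forward samples requires $e^{\Omega(\eta^2H)}$ of them. The correction does not replace training, since $\Lambda$ can be very large if $F$ severely underestimates $F^\star$.

## 4 Comparison with Markov chain Monte Carlo methods

The lifted chain lies between a GFlowNet and an MCMC method. Its outputs are exact and independent when the flow is balanced. Otherwise they are correlated, and their bias vanishes with more computation. Table 1 summarizes the guarantees.

*Table 1: Forms of the fundamental theorem on general state spaces, all under the boundary condition (1).*

| | Conditions | Sampler | Total variation error |
|---|---|---|---|
| Deleu and Bengio (2023) | $F$ invariant, Harris recurrence | forward | $0$ |
| Brunswic et al. (2025) | $F$ finite, $G\le F$ | forward | $\le D/Z$ |
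| Proposition 3.5 | $F$ finite, $D<Z$ | lifted | $\le D/Z$ |
| Theorem 3.4 | accessibility; $F$ finite or recurrence | lifted | $\le\Lambda/(\Lambda+n)$ |

Correcting approximate counts by backtracking on a tree goes back to Sinclair and Jerrum (1989). Hayes and Sinclair (2010) lifted that walk and obtained a speed-up when all the estimates have small relative error. On trees, (6) should be read as a counterpart of their result. Rohatgi et al. (2025) analyze backtracking on trees under average-case errors, and Jeon et al. (2026) extend the method to masked diffusion models. On layered spaces, Golowich et al. (2026) prove average-case bounds of order $H/\sqrt m$ for sequential Monte Carlo with $m$ particles, a method that has the advantage of being parallel. Theorem 3.4 requires no tree, layers or horizon, and part (ii) is an identity.

Exact formulas in the spirit of (ii) are known for non-reversible tempering (Syed et al., 2022; Biron-Lattes et al., 2023). They rely on an assumption of efficient local exploration, which reduces the dynamics to a path. General non-reversible chains also admit variational principles (Gaudillière and Landim, 2014), but these involve optimizing over two objects at once. Here the energy is non-negative despite the negative resistances, so a single test flow suffices, as in the reversible case. The other ingredients of our proof are standard: the symmetry under reversal of direction (see Andrieu and Livingstone, 2021) and the decomposition into excursions (Nummelin, 1978).

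# Appendix

## A Excursions of the lifted chain

In the appendix, $\langle\cdot,\cdot\rangle$ is the inner product of $L^2(\pi)$, and integrals against $F$ are over $\mathcal S$. The accepted moves are described by two kernels on $\mathcal S$ and one function:
$$A(s,ds')=\alpha_+(s,s')Q(s,ds'),\qquad A^*(s',ds)=\alpha_-(s,s')P_B(s',ds),$$
$$\gamma(s')=\alpha_-(s_0,s')P_B(s',\{s_0\}).$$
The forward and backward rejection probabilities are $p=1-\varepsilon-A1$ and $q=1-\gamma-A^*1$. Since $\alpha_+f=\alpha_-b=c$,
$$F(ds)A(s,ds')=F(ds')A^*(s',ds)=c\ \text{ on }\mathcal S\times\mathcal S,\qquad z\,\alpha_+(s_0,\cdot)\,\nu=\gamma F.\tag{A.1}$$
On $\mathcal S$, the first and second marginals of $c$ are therefore $(1-\varepsilon-p)F$ and $(1-q)F$.

We write functions on $\mathcal S\times\{+,-\}$ as pairs $h=(h^+,h^-)$. The lifted chain, killed when it produces an output or reaches $s_0$, has kernel
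$$Kh=(Ah^++ph^-,\ A^*h^-+qh^+).$$
For non-negative pairs, let $[g,h]=\int(g^+h^-+g^-h^+)\,dF$. By (A.1), the expression
$$[g,Kh]=\int\big(g^+A^*h^-+g^-Ah^++qg^+h^++pg^-h^-\big)\,dF$$
is symmetric in $g$ and $h$. Hence $U=\sum_{k\ge0}K^k$ satisfies
$$[g,Uh]=[h,Ug].\tag{A.2}$$
The same argument applies if the chain is also killed on leaving a subset of $\mathcal S$. It also applies if the chain is not killed at outputs, which replaces $p$ by $p+\varepsilon$.

We define
$$Tg=\big(U(\varepsilon g,0)\big)^-,\qquad a=\big(U(0,\gamma)\big)^-,\qquad\bar a=\langle a,1\rangle,\qquad t_n=\langle1,T^n1\rangle.$$
Starting from $(s,-)$, the sub-probability $T(s,\cdot)$ is the law of the next output, on the event that it occurs before $s_0$ is reached. Similarly, $a(s)$ is the probability of reaching $s_0$ before any output. Thus $a+T1\le1$ and $\rho=\sum_{k\ge0}T^ka$.

**Lemma A.1.**

(a) *$T$ is a self-adjoint contraction of $L^2(\pi)$, and $\pi T\le\pi$.*

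(b) *The $k$-th output of an excursion exists and lies in $B$ with probability $z^{-1}\int_BT^{k-1}a\,dR$. Consequently $P^\top=\rho R/z$.*

(c) *The mean length of an excursion is at most $2(F(\mathcal S)+z)/z$.*

(d) *If the chain is recurrent and the reward is accessible, then $\rho=1$ and $a=1-T1$ $\pi$-almost everywhere. Moreover $\bar a>0$ and $t_n\to0$.*

*Proof.* (a) For $g,g'\ge0$, we have $\int g'\,Tg\,dR=[(\varepsilon g',0),U(\varepsilon g,0)]$, which is symmetric by (A.2). Together with $T1\le1$, this gives $\pi T\le\pi$. The contraction property follows from $(Tg)^2\le T(g^2)$.

(b) By (A.1), the first step of an excursion enters $\mathcal S\times\{+\}$ with sub-probability law $\gamma F/z$. The integral of $g\ge0$ against the law of its first output is therefore
$$z^{-1}[(0,\gamma),U(\varepsilon g,0)]=z^{-1}[(\varepsilon g,0),U(0,\gamma)]=z^{-1}\int ga\,dR.$$
For the $k$-th output, replace $g$ by $T^{k-1}g$ and use (a). Summing over $k$ gives $P^\top$.

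(c) Let $\tilde U$ be the analogue of $U$ for the chain killed only at $s_0$. The function $\tilde U(0,\gamma)$ is the probability of reaching $s_0$, so it is at most 1. The expected number of visits to $\mathcal S\times\{+,-\}$ in an excursion is
$$z^{-1}[(0,\gamma),\tilde U(1,1)]=z^{-1}[(1,1),\tilde U(0,\gamma)]\le2F(\mathcal S)/z.$$
The states $(s_0,\pm)$ account for at most two more transitions.

(d) By (b), an excursion has a $k$-th output and then never ends with probability $z^{-1}\int(1-\rho)T^{k-1}a\,dR$. This is zero by recurrence. Summing over $k$ gives $\int\rho(1-\rho)\,dR=0$, so accessibility yields $\rho=1$ almost everywhere. In particular $\bar a>0$. The identity $\rho=a+T\rho$ now gives $a=1-T1$. Hence $1-T^n1=\sum_{k<n}T^ka\to1$ almost everywhere, and $t_n\to0$. ∎

**Lemma A.2.** *Assume that the chain is recurrent and $\bar a>0$. Then there are almost surely infinitely many outputs, and the densities $\varphi_n=d\mu_n/d\pi$ satisfy*
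$$\varphi_1=a/\bar a,\qquad\varphi_{n+1}=W\varphi_n,\qquad\text{where}\quad Wg=Tg+\langle a,g\rangle\,a/\bar a.$$
*Moreover $\varphi_n\le1/\bar a$.*

*Proof.* The excursions are independent and identically distributed. By Lemma A.1(b), each contains an output with probability $Z\bar a/z>0$, and its first output then has law $a\pi/\bar a$.

After an output $x$, either the next output belongs to the same excursion, with law $T(x,\cdot)$, or the excursion ends, with probability $a(x)$. In the second case the next output has law $\mu_1$. The recursion follows from the symmetry of $T$.

Finally, $\varphi_1\le1/\bar a$ and $\langle a,\varphi_n\rangle\le1$. By induction, $\varphi_{n+1}\le(T1+a)/\bar a\le1/\bar a$. ∎

## B Examples

### B.1 Optimality of the constants

Fix $r,\lambda\in(0,1)$. Let $\mathcal S=\{x_1,x_2\}$, $\varepsilon\equiv1$, $F=R=(1-r,r)$ and $P_B(\cdot,s_0)=1$. Choose $z\nu=(1-r,\,r(1-\lambda))$. Then $T=\mathrm{diag}(0,\lambda)$, and (3) gives $\Lambda=r\lambda/(1-\lambda)$.

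The eigenvalues of $W$ are $1$ and $\beta=\lambda(1-r)/(1-r\lambda)$, and $\mu_1(x_2)=r(1-\beta)$. Hence $\mu_n(x_2)=r(1-\beta^n)$, which yields
$$\sum_n\mathrm{TV}(\mu_n,\pi)=(1-r)\Lambda,\qquad\sum_n\chi^2(\mu_n\,\|\,\pi)=\frac{\beta}{1+\beta}\,\Lambda.$$
Letting $r\to0$ and then $\lambda\to1$ shows that the constants $1$ and $1/2$ are optimal. For $\lambda=n/(n+1)$ and $r\to0$, the ratio of $\mathrm{TV}(\mu_n,\pi)$ to $\Lambda/(\Lambda+n)$ tends to $\lambda^n\ge1/e$.

### B.2 Small residuals with a large bias

This example is adapted from one of Rohatgi et al. (2025). Let $\bar{\mathcal S}$ be the set of binary strings of length at most $H$, with $s_0$ the empty string. The sampler stops exactly at length $H$, the reward is uniform on these strings with $Z=1$, and $P_B$ deletes the last bit.

Fix $\eta\in(0,1/2]$ and let $F(s)=2^{-|s|}\omega(s)$. For $0<|s|<H$, we set $\omega(s)=1+\eta$ if $s$ ends in 1, and $\omega(s)=1-\eta$ if it ends in 0. Elsewhere $\omega=1$. The forward policy chooses the child $s'$ with probability $\omega(s')/2$.

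Then $f(s,s')=\omega(s)b(s,s')$, so $e^\delta\le1+2\eta$. Also $w\le2$ and $F(\mathcal S)+z=H+1$. By (6), the lifted chain reaches error $\xi$ in $O(H(1+\eta H)\log(1/\xi))$ expected transitions.

The forward sampler draws its first $H-1$ bits independently, each equal to 1 with probability $(1+\eta)/2$. Any procedure that returns one of $m$ forward samples, such as importance resampling, has a law $\mu\le mP_F^\top$. Therefore
$$1-\mathrm{TV}(\mu,\pi)\le\sum_x\sqrt{mP_F^\top(x)\pi(x)}=\sqrt m\,\Big(\frac{\sqrt{1+\eta}+\sqrt{1-\eta}}2\Big)^{H-1}\le\sqrt m\,e^{-(H-1)\eta^2/8}.$$
An error of at most $1/2$ thus requires $m\ge\frac14e^{(H-1)\eta^2/4}$.

## C Proofs

### C.1 The variational formula

**Lemma C.1.** *For every bounded measurable $g$, we have $\langle Tg,g-Tg\rangle\ge0$. In particular, the spectrum of $T$ lies in $[0,1]$. Moreover, every test flow $\theta$ with finite energy satisfies*
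$$\Big(\int Tg\ d(\partial\theta)\Big)^2\le\mathcal E(\theta)\,\langle Tg,g-Tg\rangle.\tag{C.1}$$

*Proof.* Let $h=U(\varepsilon g,0)$. Then $h^-=Tg$, $|h^\pm|\le\sup|g|$, and
$$h^+=Ah^++ph^-+\varepsilon g,\qquad h^-=A^*h^-+qh^+.\tag{C.2}$$
For any pair $k$, with the convention $k^-(s_0)=0$, define
$$V(k)=\int\big(k^-(s')-k^-(s)\big)^2dc+\int q\,(k^+-k^-)^2\,dF.$$

We first bound $V(h)$. Choose sets $\mathcal S_m\uparrow\mathcal S$ with $F(\mathcal S_m)<\infty$. Let $h_m$ be the analogue of $h$ for the chain that is also killed on leaving $\mathcal S_m$, extended by zero outside $\mathcal S_m$. It satisfies (C.2) on $\mathcal S_m$. Any finite path lies in $\mathcal S_m$ for large $m$, so $h_m\to h$ pointwise and boundedly. The integrals involving $h_m$ below are finite, because $h_m$ is bounded and supported in $\mathcal S_m$.

Multiply the first equation of (C.2) by $h_m^-$ and the second by $h_m^+$, integrate, and subtract. The terms in $A$ and $A^*$ cancel by (A.1), leaving
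$$\int q\,(h_m^+)^2dF=\int p\,(h_m^-)^2dF+\int g\,h_m^-\,dR.$$
Multiplying the second equation by $h_m^-$ instead gives
$$\int h_m^-(s)\,h_m^-(s')\,dc=\int(h_m^-)^2dF-\int q\,h_m^+h_m^-\,dF.$$
Now expand $V(h_m)$ using the marginals of $c$. These two identities yield
$$V(h_m)=\int q\,(h_m^+)^2dF-\int(p+\varepsilon)(h_m^-)^2dF=Z\,\langle h_m^-,g-h_m^-\rangle.\tag{C.3}$$
By Fatou's lemma on the left and dominated convergence on the right,
$$0\le V(h)\le Z\,\langle Tg,g-Tg\rangle.$$
Since bounded functions are dense in $L^2(\pi)$, the operator $T-T^2$ is positive semi-definite. This proves the first two claims.

Next, the second equation of (C.2) gives
$$\int u(s')\big(h^-(s')-h^-(s)\big)\,dc=\int u\,\big((1-q)h^--A^*h^-\big)\,dF=\int qu\,(h^+-h^-)\,dF.$$
These integrals converge absolutely, because $u\in L^1(F)$ and $h$ is bounded. Therefore
$$\begin{aligned}\int h^-\,d(\partial\theta)&=\int j(s,s')\big(h^-(s')-h^-(s)\big)\,dc\\&=\int\big(j(s,s')-u(s')\big)\big(h^-(s')-h^-(s)\big)\,dc+\int qu\,(h^+-h^-)\,dF.\end{aligned}$$
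By Cauchy–Schwarz, the square of the last line is at most $\mathcal E(\theta)V(h)/Z$. This proves (C.1). ∎

**Proposition C.2.** *Under the hypotheses of Theorem 3.4, $\Lambda=\sum_{k\ge1}t_k$.*

*Proof.* Fix $n\ge1$, and let $g=\sum_{k=0}^{n-1}T^k1$ and $\Lambda_n=\sum_{k=1}^nt_k$. Then
$$0\le Tg\le n,\qquad g-Tg=1-T^n1,\qquad\langle Tg,g-Tg\rangle\le\langle Tg,1\rangle=\Lambda_n.$$

*Lower bound.* If $\theta$ has finite energy and $|\partial\theta-\pi|(\mathcal S)\le r$, then (C.1) gives $\Lambda_n-nr\le\sqrt{\mathcal E(\theta)\Lambda_n}$. Taking the infimum over $\theta$ and letting $r\to0$, we obtain $\Lambda_n\le\Lambda$. Hence $\sum_{k\ge1}t_k\le\Lambda$.

*Upper bound.* Let $h_m\ge0$ be as in the previous proof, for this $g$, and define
$$\theta_m=Z^{-1}\big(h_m^+(s')-h_m^-(s)\big)\,c.$$
This is a finite signed measure, because the marginals of $c$ are at most $F$. In (5), bound the variance of $J_{s'}$ by its second moment about $(h_m^+-h_m^-)(s')/Z$. This gives $\mathcal E(\theta_m)\le V(h_m)/Z$, so (C.3) implies $\limsup_m\mathcal E(\theta_m)\le\Lambda_n$.

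It remains to control the exit measure. The density of $Z\,\partial\theta_m$ with respect to $F$ is
$$(1-q)h_m^+-A^*h_m^--Ah_m^++(1-\varepsilon-p)h_m^-.$$
On $\mathcal S_m$ it equals $\varepsilon(g-h_m^-)$ by (C.2), so $\partial\theta_m=(g-h_m^-)\pi$ there.

On $O_m=\mathcal S\setminus\mathcal S_m$ the density equals $-(A^*h_m^-+Ah_m^+)$. Let $\ell=\mathbf 1_{\mathcal S_m}\cdot(A\mathbf 1_{O_m},A^*\mathbf 1_{O_m})$ be the probability of entering $O_m$ from $\mathcal S_m$ in one step. By (A.1), and by (A.2) for the chain killed on $O_m$,
$$Z\,|\partial\theta_m|(O_m)=[\ell,h_m]=\int_{\mathcal S_m}g(x)\,\zeta_m(x)\,R(dx).$$
Here $\zeta_m(x)$ is the probability that the chain started at $(x,-)$ enters $O_m$ before producing an output or reaching $s_0$. For $\pi$-almost every $x$, this chain reaches $s_0$ in finite time by Lemma A.1(d), so $\zeta_m(x)\to0$. By dominated convergence,
$$\lim_m|\partial\theta_m-\pi|(\mathcal S)=\int|g-Tg-1|\,d\pi=t_n.$$
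Given $r>0$, choose $n$ with $t_n<r$ and let $m\to\infty$. The infimum in Definition 3.3 is then at most $\Lambda_n$. Hence $\Lambda\le\sum_{k\ge1}t_k$. ∎

### C.2 General spaces

*Proof of Theorem 3.4.* If $F$ is finite, the chain is recurrent by Lemma A.1(c). Parts (b) and (d) of that lemma give $P^\top=R/z$ and
$$\mathbb P(N\ge k)=(Z/z)(t_{k-1}-t_k).$$
Since $t_0=1$ and $t_k\downarrow0$, we get $\mathbb E[N]=Z/z$ and
$$\mathbb E[N(N-1)]=2\sum_{k\ge1}(k-1)\,\mathbb P(N\ge k)=\frac{2Z}{z}\sum_{k\ge1}t_k.$$
With Proposition C.2, this proves (ii).

*The law of the outputs.* The operator $W$ of Lemma A.2 is self-adjoint, and it is positive semi-definite by Lemma C.1. It is Markov, since $W1=T1+a=1$, so its spectrum lies in $[0,1]$. Let $\psi=\varphi_1-1$, which is orthogonal to the constants, and define
$$e_0=\frac1{\bar a}-1,\qquad e_m=\frac{\langle a,\varphi_m\rangle}{\bar a}-1=\langle\psi,W^{m-1}\psi\rangle\quad(m\ge1).$$
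The spectral theorem gives $e_1\ge e_2\ge\dots\ge0$. Also $e_0\ge e_1$, because $\langle a,\varphi_1\rangle\le1$.

Lemma A.2 now reads $\varphi_1=(1+e_0)a$ and $\varphi_{n+1}=T\varphi_n+(1+e_n)a$. Unrolling this recursion and using $a=1-T1$, we obtain
$$\varphi_n=1-T^n1+\sum_{k=0}^{n-1}e_{n-1-k}\,T^ka.\tag{C.4}$$
The last sum is non-negative, so
$$\mathrm{TV}(\mu_n,\pi)=\int(1-\varphi_n)_+\,d\pi\le t_n.\tag{C.5}$$
This completes (i), and gives $\sum_n\mathrm{TV}(\mu_n,\pi)\le\Lambda$. The remaining claims only have content when $\Lambda<\infty$, which we now assume.

*The error of one output.* Let $\sigma$ be the spectral measure of $T$ for the function $1$, so that $t_n=\int\lambda^n\,d\sigma$. It is a probability measure on $[0,1]$, with no atom at 1 because $t_n\to0$. Setting $y=\lambda/(1-\lambda)$, we have $\int y\,d\sigma=\Lambda$.

Bernoulli's inequality gives $\lambda^n\le y/(y+n)$, and the right-hand side is concave in $y$. Hence $t_n\le\Lambda/(\Lambda+n)$ by Jensen's inequality. The case $n=1$, together with Lemma A.2, also gives $\varphi_n\le1/(1-t_1)\le1+\Lambda$ for all $n$.

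*The $\chi^2$ divergence.* Integrating (C.4) against $\pi$ gives
$$t_n=\sum_{k=0}^{n-1}e_{n-1-k}\,(t_k-t_{k+1}).$$
All the terms are non-negative and $\sum_{k\ge0}(t_k-t_{k+1})=1$. Summing over $n\ge1$ therefore yields $\sum_{m\ge0}e_m=\Lambda$. Moreover,
$$\chi^2(\mu_n\,\|\,\pi)=\|W^{n-1}\psi\|^2=e_{2n-1}\le\tfrac12(e_{2n-2}+e_{2n-1}).$$
Summing over $n$ completes (iii).

*The running time.* Output $m+1$ is the first of its excursion with probability $\bar a(1+e_m)$. The first $n$ outputs thus belong to at most $\bar a(n+\Lambda)$ distinct excursions on average.

Let $M$ be the index of the excursion containing output $n$, counting also the excursions without outputs. It is a stopping time for the sequence of excursions, each of which contains an output with probability $Z\bar a/z$. Wald's identity gives $\mathbb E[M]\le z(n+\Lambda)/Z$. A second application of Wald's identity, with Lemma A.1(c), proves (iv). ∎

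*Proof of Proposition 3.5.* We have $D=\int q\,dF$. Keeping only the backward paths with no rejection gives $a\ge\sum_k(A^*)^k\gamma$. Iterating $1=\gamma+q+A^*1$, we deduce
$$1-a\le\sum_{k<n}(A^*)^kq+(A^*)^n1.$$
Integrating against $R=\varepsilon F$ and using (A.1),
$$Z(1-\bar a)\le\int q\sum_{k<n}A^k\varepsilon\,dF+\int A^n\varepsilon\,dF.$$
Since $\varepsilon+A1\le1$, we have $\sum_kA^k\varepsilon\le1$. The first integral is thus at most $D$, and the second tends to 0 because $F$ is finite. Hence $\bar a\ge1-D/Z>0$.

The chain is recurrent by Lemma A.1(c), so Lemma A.2 gives $\bar a\,\mu_n\le\pi$. Both claims follow. ∎

*Proof of Proposition 3.6.* The first marginal of $b$ is absolutely continuous with respect to $F$, because $b\ll f$. Since $\pi\ll F$, induction on $k$ shows that the law of $Y_k$ on $\{k<L\}$ is absolutely continuous with respect to $F$. Likewise, the law of $(Y_{k+1},Y_k)$ on that event is absolutely continuous with respect to $b$. In particular, $w$ exists.

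We have $\alpha_-=\min(1,e^{-\delta})>0$ $b$-almost everywhere. Almost every backward trajectory therefore has a positive probability of being accepted in full, so the reward is accessible.

For bounded $v$, let $w_v$ be the density with respect to $F$ of
$$B\mapsto Z\,\mathbb E\Big[v(Y_0)\sum_{k<L}\mathbf 1_B(Y_k)\Big].$$
Then $w_1=w$, and $w_v^2\le w\,w_{v^2}$ almost everywhere by Cauchy–Schwarz. Define $\theta_v=Z^{-1}w_v(s')\,b$. By the Markov property,
$$\int\phi\,d\theta_v=\mathbb E\Big[v(Y_0)\sum_{k<L}\phi(Y_{k+1},Y_k)\Big].$$
Since $\mathbb E[L]<\infty$ and $b\ll c$, this is a test flow, and $\partial\theta_v=v\pi$ by telescoping. Its densities are $u=w_v/Z$ and $j=u/\alpha_-$. By (5),
$$\mathcal E(\theta_v)=\frac1Z\int w_v(s')^2\Big(\frac1{\alpha_-}-1\Big)db\le\int w(s')\,(e^\delta-1)_+\,d\theta_{v^2}=\mathbb E\big[v(Y_0)^2\,\Gamma\big].$$
Taking $v=1$ gives $\Lambda\le\mathbb E[\Gamma]$.

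Under the additional hypothesis, $\mathcal E(\theta_v)\le\bar\Lambda\|v\|^2$. Applying (C.1) to $\theta_v$ with $v=g-Tg$ gives
$$\langle Tg,g-Tg\rangle\le\bar\Lambda\,\|g-Tg\|^2$$
for bounded $g$, and hence for all $g\in L^2(\pi)$. Every $\lambda$ in the spectrum of $T$ thus satisfies $\lambda(1-\lambda)\le\bar\Lambda(1-\lambda)^2$. This means that $\lambda=1$ or $\lambda\le\bar\Lambda/(1+\bar\Lambda)$. Since $\sigma$ has no atom at 1, we get $t_n\le(\bar\Lambda/(1+\bar\Lambda))^n$, and (C.5) concludes the proof. ∎

### C.3 Discrete spaces

*Proof of Theorem 2.2.* The flow $F$ is finite. The reward is accessible, because a path with positive conductances is followed backward with positive probability. Theorem 3.4 therefore applies, and it remains to check that (3) agrees with Definition 3.3.

By Proposition C.2, every unit flow to $\pi$ has energy at least $\sum_{k\ge1}t_k$. Conversely, $T^n1\to0$ on the finite support of $\pi$, so $g=\sum_{k\ge0}T^k1$ is finite there. Extend $g$ by zero, and apply the construction in the proof of Proposition C.2 with $\mathcal S_m=\mathcal S$. It gives a flow with exit measure $(g-Tg)\pi=\pi$ and energy at most $\langle Tg,1\rangle=\sum_{k\ge1}t_k$. The minimum in (3) is thus attained, and it equals $\Lambda$. ∎
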